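# Vines meet optimal transport: the exact Wasserstein rate for smooth simplified vine copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quasi-Bayesian Vine of Huk et al. (2024) generates data by joining univariate predictives with a nonparametric simplified vine copula. Its guarantee is a pointwise density rate, $n^{-1/3}$ under two derivatives, which gives no rate for the law of the samples. We determine how well that law can be learned. For simplified vine copulas whose pair copulas satisfy a first-order smoothness condition and a non-degeneracy condition, the minimax risk in the 1-Wasserstein distance is of exact order $\sqrt{\log n/n}$ in every fixed dimension $d\ge2$, with constants depending on $d$. The conditions allow Gaussian, Clayton, Gumbel and Frank pair copulas, though not Student $t$. A stepwise minimum-distance estimator attains the rate with unknown continuous margins and unknown vine structure. It satisfies an oracle inequality in weighted Wasserstein distances when the simplifying assumption fails. For a known structure and pair-copula densities that are bounded above and below with bounded gradient, a closed-form kernel estimator also attains the rate. The proofs rest on a stability theorem: on this bounded class, the Wasserstein distance between two vines with the same structure is equivalent to the sum of the distances between their pair copulas.

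## 1 Introduction

An estimated joint distribution is often used by sampling from it. The natural loss is then the Wasserstein distance $W_1$, which controls the error in the mean of every Lipschitz function of a sample. This loss suffers from the curse of dimensionality. For $s$-smooth densities in dimension $d\ge3$, the minimax rate is $n^{-(s+1)/(2s+d)}$ (Niles-Weed and Berthet, 2022).

Huk et al. (2024) address high dimensions with the Quasi-Bayesian Vine (QB-Vine). They estimate each margin with the recursion of Hahn et al. (2018), and the dependence with a simplified vine copula made of $d(d-1)/2$ bivariate kernel estimates. Adapting Nagler and Czado (2016), they give a pointwise rate $n^{-1/3}$ for the copula density when the structure is known and the model is correct. From this they argue that the generated samples are accurate. How accurate the samples of a nonparametric vine can be is left open.

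The obvious approach is to feed the same uniform variables to the true and the fitted sampler. This bounds $W_1$ by the errors of the fitted conditional distribution functions. Those are nonparametric regression estimates, so the resulting bound is polynomially slower than $n^{-1/2}$. We show that most of this error has no effect on the law of the output.

Write $\varepsilon_n=\sqrt{\log n/n}$. Our results concern fixed $d$ and the *tame* or *bounded* pair copulas of Definition 2.1. The **main contributions** are as follows:

- The map from bounded pair copulas to the vine is bi-Lipschitz for $W_1$. A weighted version holds for tame pair copulas (Theorem 3.1).
- Tame simplified vine copulas can be learned at the rate $\varepsilon_n$, with unknown margins and structure. We also bound the error under misspecification (Theorem 3.2). For bounded pair copulas and a known structure, a kernel estimator suffices (Theorem 3.4).
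- No estimator improves on $\varepsilon_n$, for any finite order of smoothness (Theorem 3.5). For $d=2$ this closes the logarithmic gap in the $W_1$ minimax rate for smooth planar densities.

Section 2 sets up the model and Section 3 states the results. Section 4 reviews related work, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Simplified vine copulas

**Notation.** We regard a $k$-dimensional copula as a law on $I^k$ whose margins all have distribution function $\Phi$ and density $\phi$. Two scales are used, each with a weight $\langle z\rangle$:

- On the *Gaussian scale*, $I=\mathbb R$, $\Phi$ is the standard normal distribution function, and $\langle z\rangle=1+|z|$.
- On the *uniform scale*, $I=(0,1)$, $\Phi(x)=x$, and $\langle z\rangle=1$.

The independence copula is $\gamma_k$, and $F_\#\mu$ is the image of $\mu$ under $F$. For $m\ge0$, the weighted Wasserstein (Fortet–Mourier) distance is
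$$
\zeta_m(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ f\in C^1,\ |\nabla f(z)|\le\langle z\rangle^m\Big\}.
$$
It is nondecreasing in $m$, and $\zeta_0=W_1$. On the uniform scale every $\zeta_m$ equals $W_1$. Since $\Phi$ is 1-Lipschitz, a bound on the Gaussian scale implies the same bound on the uniform scale.

A $C^1$ map $F$ is *$L$-moderate* if $|F(z)|+\|DF(z)\|\le L\langle z\rangle^L$. A copula is *$L$-regular* if it has a positive density on $I^k$ whose logarithm is $L$-moderate.

**Vines from bivariate maps.** Let $C$ be a pair copula with density $c>0$ on the unit square. Put
$$
h(u|v)=\int_0^u c(t,v)\,dt,\qquad g(x,y)=\Phi^{-1}\big(h(\Phi(x)|\Phi(y))\big),\qquad G(x,y)=(g(x,y),y).
$$
We call $G$ a *gate*. It satisfies $G_\#C=\gamma_2$. Exchanging the two variables gives a second gate, with function $g^*$.

A regular vine consists of $d-1$ trees. An edge of tree $k$ has a label $e=(i,j;D)$ with $|D|=k-1$. For $k\ge2$, it joins two edges of tree $k-1$ of the forms $(i,i';D\setminus i')$ and $(j,j';D\setminus j')$. Given pair copulas $\mathbf C=(C_e)$, define $z_{i|\emptyset}=z_i$ and
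$$
z_{i|D\cup j}=g_e(z_{i|D},z_{j|D}),\qquad z_{j|D\cup i}=g_e^*(z_{j|D},z_{i|D}),\qquad T_e(z)=(z_{i|D},z_{j|D}).
$$
The simplified vine copula $P_{\mathbf C}$ has density
$$
\prod_{j=1}^d\phi(z_j)\prod_{e=(i,j;D)}c_e\big(\Phi(z_{i|D}),\Phi(z_{j|D})\big).
$$
We use the following standard facts (Bedford and Cooke, 2001; Czado, 2019). The law $P_{\mathbf C}$ is a copula. Under it, $\Phi(z_{i|D})$ is the conditional distribution function of $z_i$ given $z_D$, and $T_e$ has law $C_e$.

More generally, a copula $R$ *has pair laws* $\mathbf C$ if $(T_e)_\#R=C_e$ for every $e$. In that case $P_{\mathbf C}$ is the *partial vine copula* of $R$ (Spanhel and Kurz, 2019), the target of stepwise estimation when $R$ is not simplified.

**Classes of pair copulas.** Let $L\ge1$ and $\ell=-\log\{u(1-u)v(1-v)\}$.

**Definition 2.1.** Consider a pair copula with a positive $C^1$ density $c$ on $(0,1)^2$. It is *tame*, and belongs to $\mathcal T_L$, if both $c$ and its transpose satisfy
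$$
\text{(T1)}\quad u(1-u)\,|\partial_u\log c|\le L\ell^L,\qquad\quad \text{(T2)}\quad h(1-h)\le L\ell^L\,u(1-u)\,c .
$$
It is *bounded*, and belongs to $\mathcal B_L$, if $1/L\le c\le L$ and $|\nabla c|\le L$.

Condition (T1) controls one derivative and lets the density explode at the corners. Condition (T2) excludes deep valleys in the conditional densities. Both classes are nonparametric. We have $\mathcal B_L\subset\mathcal T_{L^3}$, because $h(1-h)\le L^2u(1-u)$ on $\mathcal B_L$.

**Lemma 2.2.** *Take $C\in\mathcal T_L$ on the Gaussian scale, or $C\in\mathcal B_L$ on the uniform scale. Then $C$ is regular, and its two gates and their inverses are moderate, with constants depending only on $L$.*

*Proof.* See Appendix A.1.

## 3 Wasserstein estimation of vines

**Stability of the vine construction.** The first result reduces distances in dimension $d$ to distances in dimension two.

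**Theorem 3.1 (Stability).** *Fix $d$, $L$ and $m$. There are $K$ and $m'$ such that any two families $\mathbf C,\mathbf C'$ in $\mathcal T_L$ on the same regular vine satisfy, on the Gaussian scale,*
$$
\zeta_m(P_{\mathbf C},P_{\mathbf C'})\le K\sum_e\zeta_{m'}(C_e,C'_e),\qquad \sum_e\zeta_m(C_e,C'_e)\le K\zeta_{m'}(P_{\mathbf C},P_{\mathbf C'}).
$$
*For families in $\mathcal B_L$, on the uniform scale,*
$$
K^{-1}\sum_eW_1(C_e,C'_e)\le W_1(P_{\mathbf C},P_{\mathbf C'})\le K\sum_eW_1(C_e,C'_e).
$$

*Proof.* See Appendix B.1.

Two gates can differ, in root mean square, by the square root of the distance between their copulas. The proof shows that the effect of this discrepancy on a regular law has two parts. One is a bivariate Wasserstein error and the other is quadratic in the discrepancy.

**Stepwise minimum-distance estimation.** We observe $n\ge2(d+1)$ i.i.d. vectors with continuous margins $F_1,\dots,F_d$ and copula $Q$. Form disjoint batches $0,\dots,d$ of size $N=\lfloor n/(d+1)\rfloor$. For an observation $X$ outside batch 0, put
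$$
\hat U_j=\frac{1+\#\{X'\text{ in batch }0:X'_j\le X_j\}}{N+2},\qquad \hat Z_j=\Phi^{-1}(\hat U_j).
$$
Fix a nonempty class $\mathcal C\subset\mathcal T_L$, a vine, and weights $m_1\ge\dots\ge m_{d-1}$. Working on the Gaussian scale, treat the trees $k=1,\dots,d-1$ in order. For each edge $e$ of tree $k$:

1. Build $\hat T_e$ from the pair copulas already fitted. Let $\hat\mu_e$ be the empirical law of $\hat T_e(\hat Z)$ over batch $k$.
2. Choose $\hat C_e\in\mathcal C$ that minimises $\zeta_{m_k}(\cdot,\hat\mu_e)$ to within $1/n$.

The estimate is $\hat P=P_{\hat{\mathbf C}}$. For measurability, the choices are made from a fixed countable dense subset of $\mathcal C$.

**Choice of structure.** If the structure is unknown, compute the estimate $\hat P_V$ for every regular vine $V$. For each pair $V,V'$, choose $f$ with $f(0)=0$, $|\nabla f|\le\langle z\rangle^m$ and
$$
\int f\,d(\hat P_V-\hat P_{V'})\ge\tfrac12\zeta_m(\hat P_V,\hat P_{V'}).
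$$
Let $\|\mu\|_*$ be the maximum of $|\int f\,d\mu|$ over these finitely many functions. Following Yatracos (1985), select $\hat V$ to minimise $\|\hat P_V-\hat Q\|_*$, where $\hat Q$ is the empirical law of $\hat Z$ over batch $d$.

**Approximation error.** The next bounds hold for finite samples, uniformly over the class.

**Theorem 3.2 (Upper bound).** *Fix $d$, $L$ and $m$. There are weights $m_k$ and constants $K,m'$, depending only on these, such that the following hold on the Gaussian scale for every nonempty $\mathcal C\subset\mathcal T_L$.*

*(a) For every copula $Q$,*
$$
\mathbb E\,\zeta_m(\hat P,Q)\le K\Big(\varepsilon_n+\inf_{\mathbf C}\zeta_{m'}(Q,P_{\mathbf C})\Big),
$$
*where the infimum is over families in $\mathcal C$ on the given vine.*

*(b) The same bound holds for $\hat P_{\hat V}$, with the infimum taken over all regular vines as well.*

*(c) If $Q$ is $L$-regular and has pair laws $\mathbf C$ in $\mathcal C$ on the given vine, then $\mathbb E\,\zeta_m(\hat P,P_{\mathbf C})\le K\varepsilon_n$, whether or not $Q$ is simplified.*

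*Proof.* See Appendix B.2.

As in the QB-Vine, the fitted copula can be joined to any marginal estimates $\tilde F_j$. Let $\hat{\mathbf F}$ be the resulting law on the data scale, and let $\mathbf F$ be the law of the data.

**Corollary 3.3.** *Let $Q$ be a simplified vine with pair copulas in $\mathcal C\subset\mathcal T_L$. Let $\hat P$ be the estimate with the true or the selected structure, with $m=m(d,L)$ large enough.*

*(a) (Samples.) If each $F_j^{-1}\circ\Phi$ is $L$-moderate on the Gaussian scale, then*
$$
\mathbb E\,W_1(\hat{\mathbf F},\mathbf F)\le K\varepsilon_n+\sum_j\mathbb E\,W_1(\tilde F_j,F_j).
$$
*For empirical margins, the sum is at most $Kn^{-1/2}$.*

*(b) (Log score.) $\mathbb E\,\mathrm{KL}(Q\,\|\,\hat P)\le K\varepsilon_n$.*

*(c) (Densities.) Let $s\ge1$ be an integer. Suppose the Gaussian-scale densities of all vines built from $\mathcal C$ are bounded in the Sobolev space $W^{s,1}(\mathbb R^d)$. Then $\mathbb E\,\mathrm{TV}(\hat P,Q)\le K(\log n/n)^{s/(2s+2)}$, where $K$ also depends on $s$ and that bound.*

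*Proof.* See Appendix B.3.

Part (a) covers Gaussian, exponential and uniform margins, among others. Part (c) recovers the exponents of Nagler and Czado (2016), including $1/3$ for $s=2$, now in total variation and without knowledge of the structure.

**A kernel estimator with an analytical form.** On the uniform scale, step 2 can be made explicit. Let $\varrho\in C^2(\mathbb R)$ be a symmetric probability density supported in $[-1,1]$. The reflection kernel (Gijbels and Mielniczuk, 1990) is
$$
k_b(u,t)=\frac1b\Big[\varrho\Big(\frac{u-t}b\Big)+\varrho\Big(\frac{u+t}b\Big)+\varrho\Big(\frac{u+t-2}b\Big)\Big].
$$
Let $\tilde p(u,v)=\int k_b(u,t_1)k_b(v,t_2)\,d\hat\mu_e(t)$, with marginal densities $\tilde p_1,\tilde p_2$. Set
$$
\hat c_e(u,v)=\tilde p(u,v)-\tilde p_1(u)-\tilde p_2(v)+2. \tag{1}
$$
This function has uniform margins. If it is not positive on $[0,1]^2$, use the independence copula instead. Fitting the whole vine takes $O(d^2n^2)$ evaluations of the kernel and its integral, and does not require $L$.

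**Theorem 3.4 (Kernel vines).** *Let $Q$ be a simplified vine with known structure and pair copulas in $\mathcal B_L$. With $b=(\log N/N)^{1/4}$, the kernel vine satisfies $\mathbb E\,W_1(\hat P,Q)\le K\varepsilon_n$ on the uniform scale, where $K=K(d,L)$.*

*Proof.* See Appendix B.4.

**Optimality.** The logarithm cannot be removed.

**Theorem 3.5 (Lower bound).** *Fix $d\ge2$, a regular vine and an integer $s\ge1$. Let $\mathbf C$ range over families in $\mathcal B_2$ whose densities have all derivatives up to order $s$ bounded by 2. There is $K=K(s)$ such that, for all large $n$, on the uniform scale,*
$$
\inf_{\tilde P}\ \sup_{\mathbf C}\ \mathbb E\,W_1(\tilde P,P_{\mathbf C})\ge\varepsilon_n/K .
$$
*The infimum is over all estimators based on $n$ independent draws from $P_{\mathbf C}$.*

*Proof.* See Appendix B.5.

The minimax $W_1$ risk is therefore of exact order $\sqrt{\log n/n}$ over vines built from $\mathcal B_L$ with $L\ge2$, and over vines built from $\mathcal T_L$ with $L\ge8$.

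## 4 Related Work

Nagler and Czado (2016) showed that simplified vine densities can be estimated pointwise at bivariate rates. Nagler (2024) surveys the subject, and Gauss and Nagler (2025) treat parametric vines of growing dimension. Some regularity is needed for results like ours, since unrestricted simplified vines are dense among all copulas for the uniform metric (Mroz et al., 2021).

The closest Wasserstein result is that of Bartl and Eckstein (2025) for graphical models. For Markov trees with scalar nodes and total-variation-Lipschitz kernels, they obtain the rate $n^{-2/5}$, and they adapt to an unknown graph by a hold-out selection like ours. A Markov tree is a vine truncated after its first tree. Under the stronger assumption of a $C^1$ density on the cube that is bounded below and has bounded gradient, Corollary 3.3 improves their rate to the optimal $\varepsilon_n$. A general vine need not satisfy any conditional independence, and their exponent then deteriorates with $d$.

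The rate $\varepsilon_n$ is that of the planar empirical measure (Ajtai et al., 1984). For smooth planar densities, Niles-Weed and Berthet (2022) give the minimax lower bound $n^{-1/2}$. Lee et al. (2026) prove that a logarithm is necessary in a related testing problem, and raise the corresponding question for estimation. To our knowledge, Theorem 3.5 is new even for $d=2$.

Several tools are borrowed. Lemma B.2 is a localised form of the Fourier argument of Bobkov and Ledoux (2021). The lower bound uses the Poisson equation as in Ambrosio et al. (2019). Square-root stability of monotone maps is familiar in optimal transport (Gigli, 2011). Our decomposition of a vine into gates uses the uncomputation device of Bennett (1973). Parts (b) and (c) of Corollary 3.3 follow ideas of Polyanskiy and Wu (2016) and Chae and Walker (2020).

## 5 Examples

**Standard families.** Gaussian copulas with $|\rho|<1$, Clayton copulas with $\theta>0$, Gumbel copulas and their rotations are tame (Appendix A.2). Frank copulas are bounded. Student $t$ copulas fail (T2).

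If $c_0$ is tame, consider the copulas with $c_0/M\le c\le Mc_0$ that satisfy (T1) in both variables with a fixed constant. They are uniformly tame, because $h(1-h)\le M^2h_0(1-h_0)$. This class is convex, so step 2 is a convex problem over bivariate densities.

**Stability needs a full derivative.** Fix $0<s<1$ and, for integers $J$, let
$$
c(u,v)=1+\tfrac12J^{-s}\cos(2\pi u)\cos(2\pi Jv).
$$
These densities lie in $[1/2,3/2]$ and are bounded in the Hölder space $C^s$. Integration by parts in $v$ gives $W_1(C,\gamma_2)\le J^{-1-s}$. Under the vine density $c(u_1,u_2)c(u_3,u_2)$, however,
$$
\mathbb E[\cos(2\pi U_1)\cos(2\pi U_3)]=J^{-2s}/32 .
$$
Its distance from $\gamma_3$ thus exceeds the pair distances by a factor of order at least $J^{1-s}$. Theorem 3.1 fails on these Hölder classes.

**The bandwidth for sampling.** Suppose a first-tree copula is not the independence copula. It then has nonzero integral against some $\cos(\pi k_1u)\cos(\pi k_2v)$ with $k_1,k_2\ge1$. The integral against $\hat\mu_e$ estimates this number to within $O_p(n^{-1/2})$, and (1) multiplies it by $1-\Theta(b^2)$. With the density-optimal bandwidth $b\asymp n^{-1/6}$, the $W_1$ error is therefore at least of order $n^{-1/3}$ in probability. Optimal sampling requires less smoothing.

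## 6 Discussion

In fixed dimension, the law of a tame simplified vine can be learned in Wasserstein distance at the same rate as a single bivariate law. This rate is within a factor $\sqrt{\log n}$ of the parametric one.

There are several limitations. Our constants grow rapidly with $d$, so the results do not explain performance when $n$ is comparable to $d$. The general estimator needs the class $\mathcal C$, and we make no claim that it or the exhaustive structure search is computationally efficient. Both estimators split the sample. We do not analyse the unsplit probit kernel estimator used by Huk et al. (2024).

Finally, Corollary 3.3(a) accepts quasi-Bayesian margins but does not bound their error. The root-$n$ bound of Huk et al. (2024) concerns the distance from the recursion to its own martingale limit, which is a different quantity. For a QB-Vine built on our copula estimate, the remaining frequentist question is univariate.

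## Appendix A: Tame copulas

### A.1 Lemma 2.2

On the uniform scale the claim follows from $\partial_uh=c\in[1/L,L]$ and $|\partial_vh|\le L$.

On the Gaussian scale, let $z=(x,y)$, $u=\Phi(x)$, $v=\Phi(y)$ and $\psi(z)=c(u,v)\phi(x)\phi(y)$. Constants $K$ depend only on $L$ and may change at each occurrence. Mills' ratio gives
$$
u(1-u)/K\le\phi(x)\le K\langle x\rangle u(1-u),\qquad \ell\le K\langle z\rangle^2. \tag{2}
$$
So (T1) gives $|\nabla\log\psi|\le K\langle z\rangle^K$. The square $[-2,2]^2$ has mass between $0.9$ and $1$, hence $|\log\psi(0)|\le K$. This proves regularity.

Put $q=\psi/\phi(y)$, $H(x,y)=\int_{-\infty}^xq(t,y)\,dt=\Phi(g)$ and $\bar H=\min(H,1-H)$. Within distance $\langle z\rangle^{-K}$ of $z$, the density $\psi$ changes by a bounded factor. Integrating over segments of that length in each coordinate direction gives
$$
\psi\le K\langle z\rangle^K\min\{\phi(x),\phi(y)\},\qquad \bar H\ge\frac{q}{K\langle z\rangle^K}\ge e^{-K\langle z\rangle^K}. \tag{3}
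$$
The first bound holds almost everywhere, and so everywhere by continuity. It shows that the marginal identities hold at every point, and it justifies differentiating $H$ under the integral.

We have $\partial_yH=\int_{-\infty}^x\partial_yq\,dt=-\int_x^\infty\partial_yq\,dt$. Use the side of mass $\bar H$ and split at $|t|=r$. By (3),
$$
|\partial_yH|\le K\langle(r,y)\rangle^K\bar H+Ke^{y^2-r^2/4}.
$$
Taking $r$ to be a large enough polynomial in $\langle z\rangle$ makes the last term at most $\bar H$. Together with (3), this yields $|\nabla H|\le K\langle z\rangle^K\bar H$.

Now $\bar H\le e^{-g^2/2}$, so $|g|\le K\langle z\rangle^K$. Also $\nabla g=\nabla H/\phi(g)$ and $\bar H\le K\phi(g)$. Hence $G$ is moderate.

By (T2) and (2), $\bar H\le K\langle z\rangle^Kq$. Therefore
$$
1/\partial_xg=\phi(g)/q\le K\langle g\rangle\bar H/q\le K\langle z\rangle^K,
$$
and so $\|(DG(z))^{-1}\|\le K\langle z\rangle^K$. Finally, (3) gives $e^{-g^2}/K\le\bar H\le Ke^{y^2-x^2/4}$. Thus $x^2\le4g^2+4y^2+K$, and $\langle z\rangle\le K\langle G(z)\rangle$. So $G^{-1}$ is moderate. The second gate is symmetric. ∎

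### A.2 Standard families

Both conditions are invariant under $u\mapsto1-u$ and $v\mapsto1-v$. The families below are exchangeable, so one orientation suffices.

*Gaussian.* On the Gaussian scale $\nabla\log c$ is linear, which gives (T1) by (2). Also $c\,\phi(x)=\phi(g)/\sqrt{1-\rho^2}$, which gives (T2) by (2).

*Clayton.* The quantity $u\partial_u\log c=-(1+\theta)+(1+2\theta)u^{-\theta}/(u^{-\theta}+v^{-\theta}-1)$ is bounded. With $w=v^\theta(u^{-\theta}-1)$ we have $h=(1+w)^{-1-1/\theta}$. Bernoulli's inequality gives
$$
u(1-u^\theta)c=(1+\theta)h\frac w{1+w}\ge\theta h(1-h).
$$
Since $1-u^\theta\le\max(1,\theta)(1-u)$, (T2) follows.

*Gumbel, $\theta>1$.* Here let $x=-\log u$, $y=-\log v$ and $A=(x^\theta+y^\theta)^{1/\theta}$. Then
$$
h=e^{y-A}(y/A)^{\theta-1},\qquad c=e^{x+y-A}(xy)^{\theta-1}A^{1-2\theta}(A+\theta-1).
$$
Thus $|\partial_x\log c|\le K(1+1/x)$, and (T1) follows from $1-u\le\min(1,x)$. Next,
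$$
1-h\le(A-y)+1-(y/A)^{\theta-1}\le(A+1)(x/A)^\theta .
$$
Hence $xuc=h(A+\theta-1)(x/A)^\theta\ge\min(1,\theta-1)\,h(1-h)$. Since $x\le(1+x)(1-u)$, (T2) follows.

## Appendix B: Proofs

**Notation used in the proofs.** Unless stated otherwise, $K$ and $m'\ge m$ depend only on $d,L,m$ and may change from line to line. "Moderate" and "regular" refer to constants depending only on $d,L$. Sums, products and compositions of moderate maps are moderate. By the chain rule, a moderate map $F$ satisfies
$$
\zeta_m(F_\#\mu,F_\#\nu)\le K\zeta_{m'}(\mu,\nu). \tag{4}
$$

### B.1 Theorem 3.1

**Proof strategy.** We treat both scales together. Part 1 bounds the effect of changing one gate. Part 2 writes the vine as a composition of gates. Part 3 changes these gates one at a time.

**Part 1: Changing one gate.** Write points of $I^d$ as $(w,y,r)$ with $r\in I^{d-2}$. Maps of $(w,y)$ act on $I^d$ by leaving $r$ fixed.

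**Lemma B.1.** *Let $\nu$ be a regular copula whose $(w,y)$-margin is $\gamma_2$. Let $S:I^2\to I$ be moderate and nondecreasing in $w$, and put $\mathbf S(w,y)=(S(w,y),y)$. Then*
$$
\zeta_m(\mathbf S_\#\nu,\nu)\le K\zeta_{m'}(\mathbf S_\#\gamma_2,\gamma_2).
$$

*Proof.* Let $p$ be the density of $\nu$, and let $q=p/(\phi(w)\phi(y))$ be the conditional density of $r$. We claim that, for each $a\ge0$,
$$
|\nabla q|\le K\langle(w,y,r)\rangle^Kq,\qquad \int\langle r\rangle^aq(w,y,r)\,dr\le K_a\langle(w,y)\rangle^a. \tag{5}
$$
The first bound follows from regularity, and the second is trivial on the uniform scale. On the Gaussian scale, $p$ changes by a bounded factor within distance $\langle z\rangle^{-K}$ of $z$. As the margins are normal,
$$
p(z)\le K\langle z\rangle^K\nu\{z':|z'-z|\le1\}\le Ke^{-|z|^2/K}.
$$
In particular $\int q\,dr$ is continuous, so it equals 1 everywhere. Splitting the integral in (5) at $|r|$ equal to a large multiple of $\langle(w,y)\rangle$ proves the claim.

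Let $|\nabla f|\le\langle z\rangle^m$. By mollification, after a Lipschitz extension on the uniform scale, we may assume that $f$ is $C^2$ with polynomially bounded second derivatives. This costs at most a factor $2^m$ in the gradient bound. No constant below depends on the second derivatives.

Let $o=\Phi^{-1}(1/2)$ and define the bivariate function
$$
A(w,y)=\int_o^w\!\!\int\partial_1f(t,y,r)\,q(t,y,r)\,dr\,dt .
$$
Then $\partial_1A=\int\partial_1f\,q\,dr$. Differentiating in $y$ and integrating by parts in $t$ removes the mixed derivative of $f$:
$$
\partial_2A=\Big[\int\partial_2f\,q\,dr\Big]_{t=o}^{t=w}+\int_o^w\!\!\int\big(\partial_1f\,\partial_2q-\partial_2f\,\partial_1q\big)\,dr\,dt .
$$
By (5), $|\nabla A|\le K\langle(w,y)\rangle^K$.

Abbreviate $S=S(w,y)$. Then
$$
\begin{aligned}
\int f\,d(\mathbf S_\#\nu-\nu)&=\int\!\!\int_w^S\!\!\int\partial_1f(t,y,r)\,q(w,y,r)\,dr\,dt\,d\gamma_2(w,y)\\
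&=\int A\,d(\mathbf S_\#\gamma_2-\gamma_2)+\mathcal E,
\end{aligned}
$$
where $\mathcal E$ is the triple integral with $q(w,y,r)$ replaced by $q(w,y,r)-q(t,y,r)$. The term involving $A$ is at most $K\zeta_{m'}(\mathbf S_\#\gamma_2,\gamma_2)$.

To bound $\mathcal E$, write that difference as $\int_t^w\partial_1q(t',y,r)\,dt'$. Both $t$ and $t'$ lie between $w$ and $S$, and $S$ is moderate. So (5) gives
$$
|\mathcal E|\le K\int\omega\,(S-w)^2\,d\gamma_2,\qquad \omega(w,y)=(1+w^2+y^2)^a, \tag{6}
$$
for some nonnegative integer $a\le K$.

It remains to bound this quadratic term. Define a second test function,
$$
B(w,y)=\int_o^w\big(S(t,y)-t\big)\,\omega(t,y)\,dt .
$$
It satisfies $|\nabla B|\le K\langle(w,y)\rangle^K$. By monotonicity, $S(t,y)\ge S$ for $t\ge w$, and $S(t,y)\le S$ for $t\le w$. For either sign of $S-w$, this gives
$$
B(S,y)-B(w,y)\ge(S-w)^2\int_0^1(1-\tau)\,\omega\big(w+\tau(S-w),y\big)\,d\tau\ge\frac{(S-w)^2\omega(w,y)}K .
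$$
The last step holds because $\int_0^1(1-\tau)|\pi(\tau)|\,d\tau$ is a norm on polynomials $\pi$ of degree at most $2a$, and so dominates $|\pi(0)|/K$. Integrating,
$$
\int\omega\,(S-w)^2\,d\gamma_2\le K\int B\,d(\mathbf S_\#\gamma_2-\gamma_2)\le K\zeta_{m'}(\mathbf S_\#\gamma_2,\gamma_2).
$$
With (6), this proves the lemma. ∎

Let $G$ and $G'$ be corresponding gates of $C$ and $C'$, acting on two coordinates of $I^d$. Say that $G$ is *matched* to a law $\mu$ if those coordinates have law $C$ under $\mu$. Say that $G^{-1}$ is matched to $\mu$ if they have law $\gamma_2$.

A matched gate or inverse gate maps regular copulas to regular copulas. Indeed, it preserves the univariate margins, and by Lemma 2.2 both its inverse and its log-Jacobian are moderate. For the latter, note that $\partial_xg=\psi/(\phi(y)\phi(g))$, where $\psi$ is the density of $C$ on $I^2$.

Let $\Gamma$ be $G$ or $G^{-1}$, and let $\Gamma'$ be its primed version. If $\Gamma$ is matched to a regular $\mu$, then
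$$
\zeta_m(\Gamma'_\#\mu,\Gamma_\#\mu)\le K\zeta_{m'}(C,C'). \tag{7}
$$
For $\Gamma=G$, apply Lemma B.1 with $\nu=G_\#\mu$ and $\mathbf S=G'\circ G^{-1}$. Here $\mathbf S_\#\gamma_2=G'_\#C$ and $\gamma_2=G'_\#C'$, so (4) gives (7).

For $\Gamma=G^{-1}$, apply it with $\nu=\mu$ and $\mathbf S=G\circ G'^{-1}$. Here $\mathbf S_\#\gamma_2=G_\#C'$ and $\gamma_2=G_\#C$. Since $\Gamma'=G^{-1}\circ\mathbf S$, two uses of (4) give (7).

**Part 2: The vine as a circuit.** A *circuit* is a finite composition of gates and inverse gates. Its *run* on an input law is matched if each factor is matched to the law that it receives. The reverse of a matched run is matched.

For each quantity $z_{i|D}$ of Section 2, let $\Lambda_{i|D}:I^d\to I^d$ replace coordinate $i$ by $z_{i|D}$ and keep the others. Then $\Lambda_{i|\emptyset}$ is the identity, and for $e=(i,j;D)$,
$$
\Lambda_{i|D\cup j}=\Lambda_{j|D}^{-1}\circ G_e\circ\Lambda_{j|D}\circ\Lambda_{i|D}. \tag{8}
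$$
Here $G_e$ acts on coordinates $(i,j)$ and changes coordinate $i$. The first two maps applied compute its arguments, and the last restores coordinate $j$. The formula with $i$ and $j$ exchanged uses the second gate. By induction, $\Lambda_{i|D}$ is a circuit of fewer than $3^{|D|}$ factors. They come from the first $|D|$ trees and involve only coordinates in $D\cup i$.

Let $R$ have pair laws $\mathbf C$. We claim that the run of $\Lambda_{i|D}$ is matched on any input with the same $(D\cup i)$-margin as $R$. We prove this by induction, using (8).

- The runs of $\Lambda_{i|D}$ and $\Lambda_{j|D}$ are matched by the induction hypothesis, since the former leaves the coordinates $D\cup j$ unchanged.
- The gate $G_e$ receives $T_e(z)$, which has law $C_e$.
- The gate changes only coordinate $i$. So on the coordinates $D\cup j$, the run of $\Lambda_{j|D}^{-1}$ reverses that of $\Lambda_{j|D}$, and is matched.

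This proves the claim. In particular, $T_e$ is a coordinate projection of $\Lambda_{j|D}\circ\Lambda_{i|D}$. This circuit uses only trees below that of $e$, and its run on $R$ is matched.

Next, order the variables $j_1,\dots,j_d$ so that each $z_{j_k|j_1,\dots,j_{k-1}}$ occurs in the vine. To do so, take the top edge $(i,j;D)$, set $j_d=i$, and continue with the edge of the previous tree that involves exactly $D\cup j$. The Rosenblatt transform
$$
\Lambda=\Lambda_{j_2|j_1}\circ\dots\circ\Lambda_{j_d|j_1,\dots,j_{d-1}}
$$
maps $P_{\mathbf C}$ to $\gamma_d$. By the claim with $R=P_{\mathbf C}$, this run is matched. Hence the run of $\Lambda^{-1}$ on $\gamma_d$ is matched and ends at $P_{\mathbf C}$. Since $\gamma_d$ is regular, so is $P_{\mathbf C}$.

**Part 3: Telescoping.** Let $\Gamma_M\circ\dots\circ\Gamma_1$ be one of these circuits, so that $M\le d\,3^d$. Suppose its run $\mu_0,\dots,\mu_M$ is matched and $\mu_0$ is regular. Then every $\mu_l$ is regular. Let $F_l=\Gamma'_M\circ\dots\circ\Gamma'_{l+1}$, which is moderate. Then
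$$
\zeta_m\big((F_0)_\#\mu_0,\mu_M\big)\le\sum_{l=1}^M\zeta_m\big((F_l\circ\Gamma'_l)_\#\mu_{l-1},\,(F_l\circ\Gamma_l)_\#\mu_{l-1}\big).
$$
By (4) and (7), each summand is at most $K\zeta_{m'}(C_e,C'_e)$, where $e$ is the edge of $\Gamma_l$.

Applied to $\Lambda^{-1}$ and $\gamma_d$, this proves the first inequality of the theorem. Applied to the circuit for $T_e$, it gives, for every regular $R$ with pair laws $\mathbf C$,
$$
\zeta_m\big((T'_e)_\#R,\,C_e\big)\le K\sum_{e'<e}\zeta_{m'}(C_{e'},C'_{e'}), \tag{9}
$$
where $e'<e$ means that $e'$ lies in a lower tree.

Take $R=P_{\mathbf C}$ and recall that $C'_e=(T'_e)_\#P_{\mathbf C'}$. By (4) and (9),
$$
\zeta_m(C_e,C'_e)\le K\zeta_{m'}(P_{\mathbf C},P_{\mathbf C'})+K\sum_{e'<e}\zeta_{m'}(C_{e'},C'_{e'}).
$$
This holds for every $m$, so induction over the trees proves the second inequality. On the uniform scale all these distances equal $W_1$. ∎

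### B.2 Theorem 3.2

**Part 1: Bivariate empirical laws.**

**Lemma B.2.** *Let $\mu_N$ be the empirical law of $N\ge2$ independent draws from a law $\mu$ on $\mathbb R^2$. With the Gaussian-scale weight,*
$$
\mathbb E\,\zeta_m(\mu_N,\mu)\le K\varepsilon_N\Big(\int\langle z\rangle^{2m+6}d\mu\Big)^{1/2}.
$$

*Proof.* Take a smooth partition of unity $\chi(\cdot-j)$, $j\in\mathbb Z^2$, with supports in $E_j=j+(-1,1)^2$. For a test function $f$ with $f(0)=0$, the function $f_j=f\chi(\cdot-j)$ and its gradient are bounded by $K\langle j\rangle^{m+1}$.

Extend $f_j$ with period $2\pi$ in each variable, and let $\sum_ka_ke^{\mathrm ik\cdot z}$ be its product Fejér mean of order $N$. The uniform error of this mean is at most $K\langle j\rangle^{m+1}N^{-1/2}$. By Parseval's identity, $\sum_k(1+|k|^2)|a_k|^2\le K\langle j\rangle^{2m+2}$. Cauchy–Schwarz then bounds $|\int f_j\,d(\mu_N-\mu)|$ by
$$
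K\langle j\rangle^{m+1}\Bigg[\frac{(\mu_N+\mu)(E_j)}{\sqrt N}+\Bigg(\sum_{|k|_\infty\le N}\frac{\big|\int_{E_j}e^{\mathrm ik\cdot z}d(\mu_N-\mu)\big|^2}{1+|k|^2}\Bigg)^{1/2}\Bigg].
$$
This bound does not depend on $f$. Each squared integral has mean at most $\mu(E_j)/N$, so the bound has mean at most $K\langle j\rangle^{m+1}\varepsilon_N\mu(E_j)^{1/2}$. Sum over $j$, using Cauchy–Schwarz and $\sum_j\langle j\rangle^{-4}<\infty$. ∎

**Part 2: Margins.** Let $X$ be an observation outside batch 0. Put $U_j=F_j(X_j)$ and $Z_j=\Phi^{-1}(U_j)$, so that $Z\sim Q$. Let $Q'$ be the conditional law of $\hat Z$ given batch 0.

The rank $r=(N+2)\hat U_j$ is uniform on $\{1,\dots,N+1\}$. So the tails of $\hat Z_j$ are at most twice the normal tails, and its moments are bounded uniformly in $N$.

Given $r$, the ratio $U_j/(1-U_j)$ is distributed as $Y_r/Y'_{N+2-r}$, for independent gamma variables with these shapes. The digamma and trigamma formulas give $\mathbb E\log^2(Y_r/r)\le3/r$. By (2), $\Phi^{-1}(u)$ is a Lipschitz function of $\log\{u/(1-u)\}$. Averaging over $r$ gives $\mathbb E|\hat Z-Z|^2\le K\varepsilon_N^2$. Hence, for every fixed $m$,
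$$
\mathbb E\,\zeta_m(Q',Q)\le\mathbb E\big[|\hat Z-Z|(\langle Z\rangle+\langle\hat Z\rangle)^m\big]\le K\varepsilon_n. \tag{10}
$$

**Part 3: Induction over trees.** Let $\mathbf C$ be a family in $\mathcal C$. Let $R$ be either $P_{\mathbf C}$ or an $L$-regular copula with pair laws $\mathbf C$. Choose $\lambda(m)\ge m$ large enough to serve as $m'$ in Theorem 3.1, in (9), and in (4) for all maps $T_e$ built from $\mathcal T_L$. Define $m_d=m$ and $m_{k-1}=\lambda(m_k)$ for $k=d,\dots,1$.

Let $e$ be in tree $k$. By the choice of $\hat C_e$,
$$
\zeta_{m_k}(\hat C_e,C_e)\le2\zeta_{m_k}(\hat\mu_e,C_e)+1/n .
$$
Insert $(\hat T_e)_\#Q'$ and $(\hat T_e)_\#R$, and use (4) and (9):
$$
\zeta_{m_k}(\hat\mu_e,C_e)\le\zeta_{m_k}\big(\hat\mu_e,(\hat T_e)_\#Q'\big)+K\zeta_{m_0}(Q',R)+K\sum_{e'<e}\zeta_{m_{k-1}}(\hat C_{e'},C_{e'}).
$$
Given batches $0,\dots,k-1$, the measure $\hat\mu_e$ is the empirical law of an i.i.d. sample from $(\hat T_e)_\#Q'$. The map $\hat T_e$ is moderate and $\hat Z$ has bounded moments. So Lemma B.2 and Jensen's inequality bound the mean of the first term by $K\varepsilon_n$.

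By (10), the second term has mean at most $K\{\varepsilon_n+\zeta_{m_0}(Q,R)\}$. The lower trees were fitted with weights at least $m_{k-1}$. Induction therefore gives $\mathbb E\,\zeta_{m_k}(\hat C_e,C_e)\le K\{\varepsilon_n+\zeta_{m_0}(Q,R)\}$. By Theorem 3.1,
$$
\mathbb E\,\zeta_m(\hat P,P_{\mathbf C})\le K\{\varepsilon_n+\zeta_{m_0}(Q,R)\}.
$$
Taking $R=Q$ proves (c). Taking $R=P_{\mathbf C}$ and using the triangle inequality proves (a), with $m'=m_0$.

**Part 4: Structure.** For every vine $V$,
$$
\zeta_m(\hat P_{\hat V},\hat P_V)\le2\|\hat P_{\hat V}-\hat P_V\|_*\le4\|\hat P_V-\hat Q\|_*\le4\zeta_m(\hat P_V,Q')+4\|\hat Q-Q'\|_* .
$$
The number of test functions depends only on $d$. They are independent of batch $d$ and bounded by $\langle z\rangle^{m+1}$. Hence $\mathbb E\|\hat Q-Q'\|_*\le KN^{-1/2}$. Combining this with (a) and (10) proves (b). ∎

### B.3 Corollary 3.3

Theorem 3.2 gives $\mathbb E\,\zeta_m(\hat P,Q)\le K\varepsilon_n$.

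(a) Let $t(z)=(F_j^{-1}(\Phi(z_j)))_j$, so that $\mathbf F=t_\#Q$. Couple $\hat{\mathbf F}$ and $t_\#\hat P$ through the same draw from $\hat P$. This gives $W_1(\hat{\mathbf F},t_\#\hat P)\le\sum_jW_1(\tilde F_j,F_j)$. By (4), $W_1(t_\#\hat P,t_\#Q)\le K\zeta_m(\hat P,Q)$ for $m$ large enough. For empirical margins,
$$
\mathbb E\,W_1(\tilde F_j,F_j)\le n^{-1/2}\int\sqrt{F_j(1-F_j)}\,dx\le Kn^{-1/2},
$$
because $F_j$ has a bounded third absolute moment.

(b) The densities $p$ of $Q$ and $\hat p$ of $\hat P$ have moderate logarithms, by Part 2 of Appendix B.1. For $m$ large enough,
$$
\mathrm{KL}(Q\|\hat P)+\mathrm{KL}(\hat P\|Q)=\int(\log p-\log\hat p)\,d(Q-\hat P)\le K\zeta_m(\hat P,Q).
$$

(c) Let $\delta=\hat p-p$. Take a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,s-1$. Let $\eta_t$ be its rescaling to bandwidth $t$. Taylor's formula and duality give
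$$
\|\delta\|_1\le\|\delta-\delta*\eta_t\|_1+\|\delta*\eta_t\|_1\le Kt^s+Kt^{-1}W_1(\hat P,Q).
$$
Take expectations and set $t=\varepsilon_n^{1/(s+1)}$. ∎

### B.4 Theorem 3.4

Write $Q=P_{\mathbf C}$ and $\varepsilon=\varepsilon_N=b^2$, and identify densities with their laws. Since $W_1\le\sqrt d$, we may assume that $N$ is large. By the Dvoretzky–Kiefer–Wolfowitz inequality, there is an event for batch 0, of probability at least $1-2d/N^2$, on which $|\hat U_j-U_j|\le2\varepsilon$ for all later observations.

We show by induction on $k$ that, with probability at least $1-K/N$, every copula fitted in the first $k$ trees lies in $\mathcal B_K$ and satisfies $W_1(\hat C_e,C_e)\le K\varepsilon$. The theorem then follows from Theorem 3.1.

Fix $e$ in tree $k$. Condition on the earlier batches, on the event above and the event of the induction hypothesis. For the observations $l$ of batch $k$, put $\xi_l=\hat T_e(U_l)$ and $\hat\xi_l=\hat T_e(\hat U_l)$. Then $|\hat\xi_l-\xi_l|\le K\varepsilon$, and the $\xi_l$ are i.i.d. with law $\pi=(\hat T_e)_\#Q$.

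The fitted gates, their inverses and their log-Jacobians are moderate. By a change of variables and marginalisation, the density of $\pi$ and its gradient are bounded by $K$. By (9), $W_1(\pi,C_e)\le K\varepsilon$. Lemma B.2 with $m=0$ and the bounded differences inequality now give
$$
W_1(\hat\mu_e,C_e)\le K\varepsilon
$$
with probability at least $1-1/N$.

**Part 1: Wasserstein error.** Let $\mathcal K$ be the smoothing operator, so that $\tilde p=\mathcal K\hat\mu_e$. Extend functions evenly in each variable to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^2$. Then $\mathcal Kf(z)=\mathbb E f(z+b\eta)$ with $\eta\sim\varrho\otimes\varrho$. The operator is self-adjoint and does not increase Lipschitz constants, so it does not increase $W_1$. For 1-Lipschitz $f$, the symmetry of $\eta$ gives
$$
\int_{[0,1]^2}f(\mathcal Kc_e-c_e)=-\frac18\,\mathbb E\int_{\mathbb T}\{f(z+b\eta)-f(z)\}\{c_e(z+b\eta)-c_e(z)\}\,dz\le Lb^2 .
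$$
Thus $W_1(\tilde p,c_e)\le K\varepsilon$. Put $f_1(u)=\int f\,dv$ and $f_2(v)=\int f\,du$. The function $\hat c_e$ of (1) satisfies
$$
\int f(\hat c_e-c_e)=\int(f-f_1-f_2)(\tilde p-c_e)\le3W_1(\tilde p,c_e)\le K\varepsilon. \tag{11}
$$

**Part 2: Regularity.** For $z=(u,v)$, write $\kappa(z,t)=k_b(u,t_1)k_b(v,t_2)$. It vanishes unless $|z-t|_\infty\le b$. Its first derivatives are bounded by $Kb^{-3}$ and its second derivatives by $Kb^{-4}$. So $\nabla_z\kappa(z,\xi_l)$ has second moment at most $Kb^{-4}$, and its mean $\nabla\mathcal K\pi(z)$ is bounded by $K$.

Take a grid of mesh $b^4$, which has at most $KN^2$ points. By Bernstein's inequality and a union bound, with probability at least $1-1/N$ every grid point satisfies
$$
\Big|\frac1N\sum_l\nabla_z\kappa(z,\xi_l)\Big|\le K+K\sqrt{\frac{\log N}{Nb^4}}+K\frac{\log N}{Nb^3}\le K
$$
and $\#\{l:|\xi_l-z|_\infty\le2b\}\le KNb^2$.

For large $N$ we have $|\hat\xi_l-\xi_l|\le b$. Replacing $\xi_l$ by $\hat\xi_l$ therefore affects only the terms just counted, and changes the average by at most $Kb^2b^{-4}\varepsilon=K$. Moving from the nearest grid point to an arbitrary $z$ also changes it by at most $K$. Hence $|\nabla\tilde p|\le K$ and $|\nabla\hat c_e|\le K$.

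The difference $\delta=\hat c_e-c_e$ is thus $K$-Lipschitz. Taking $f=\delta/K$ in (11) gives $\int\delta^2\le K\varepsilon$. The Lipschitz bound then gives $\|\delta\|_\infty\le K\varepsilon^{1/4}\le1/(2L)$ for large $N$. So $\hat c_e$ is positive and lies in $\mathcal B_K$. With (11) and a union bound over edges, this completes the induction. ∎

### B.5 Theorem 3.5

Set every pair copula to independence except at one edge of the first tree. The other coordinates carry no information, and projection does not increase $W_1$. So it suffices to take $d=2$. Constants here depend only on $s$.

**Part 1: A prior.** Let $J=\lfloor n^{1/(2s+6)}\rfloor$ and $\tau=1/(4\sqrt n)$. For $k\in\{1,\dots,J\}^2$ and signs $\theta_k\in\{-1,1\}$, put
$$
e_k(u,v)=2\cos(2\pi k_1u)\cos(2\pi k_2v),\qquad c_\theta=1+\tau\sum_k\theta_ke_k .
$$
The $e_k$ are orthonormal, and $c_\theta$ has uniform margins. Since $\|c_\theta-1\|_{C^s}\le K\tau J^{s+2}\to0$, every $c_\theta$ is admissible for large $n$.

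Draw $\theta$ uniformly, and draw the data from $c_\theta$. Then draw $\theta'$ from the posterior, conditionally independently of $\theta$. Both $\theta$ and $\theta'$ have the same joint law with the data. So every estimator satisfies
$$
\mathbb E\,W_1(c_\theta,c_{\theta'})\le2\,\mathbb E\,W_1(\tilde P,c_\theta). \tag{12}
$$
Two densities that differ in one sign have $\chi^2$-divergence at most $8\tau^2$. Their $n$-fold products have Kullback–Leibler divergence at most $1/2$, and so total variation distance at most $1/2$. Any randomised guess of $\theta_k$ from the data therefore errs with probability at least $1/4$. In particular, $\mathbb P(\theta_k\ne\theta'_k)\ge1/4$.

**Part 2: The gradient field.** On the unit torus, let
$$
v=\nabla\Delta^{-1}(c_\theta-c_{\theta'})=-\tau\sum_k\frac{(\theta_k-\theta'_k)\nabla e_k}{4\pi^2|k|^2},\qquad \sigma^2=\tau^2\sum_k|k|^{-2}\ge\varepsilon_n^2/K .
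$$
Orthogonality gives $\mathbb E\|v\|_2^2\ge\sigma^2/(4\pi^2)$. Each of $\theta$ and $\theta'$ is marginally a vector of independent signs, and $|\nabla e_k|\le4\pi|k|$. Applying Khintchine's inequality to the two sums separately gives $\mathbb E\|v\|_4^4\le K\sigma^4$. The Paley–Zygmund inequality, on the product of the probability space and the torus, yields
$$
\mathbb E\,\mathrm{Leb}\{|v|>\sigma/K\}\ge1/K. \tag{13}
$$

**Part 3: From the field to $W_1$.** The operator $\nabla\Delta^{-1}\mathrm{div}$ on the torus has multiplier $kk^\top/|k|^2$. By Calderón–Zygmund theory it is of weak type $(1,1)$ (Calderón and Zygmund, 1954; Stein, 1970, Ch. II). That is, for smooth vector fields $w$ and all $t>0$,
$$
t\,\mathrm{Leb}\{|\nabla\Delta^{-1}\mathrm{div}\,w|>t\}\le K\|w\|_1 .
$$
Integrating oriented line segments against an optimal coupling gives a vector measure $w$ with $\mathrm{div}\,w=c_\theta-c_{\theta'}$ and total mass at most $W_1(c_\theta,c_{\theta'})$. Apply the weak-type bound to mollifications of $w$. Their images are mollifications of the smooth field $v$, which converge uniformly to $v$. Hence
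$$
t\,\mathrm{Leb}\{|v|>t\}\le KW_1(c_\theta,c_{\theta'}).
$$
Take $t=\sigma/K$ as in (13) and take expectations. This gives $\mathbb E\,W_1(c_\theta,c_{\theta'})\ge\varepsilon_n/K$, and (12) completes the proof. ∎
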